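\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the large deviations principle for infinite-server queues in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When an infinite-server queue starts empty and is modulated by a c\`{a}dl\`{a}g background process, the number of jobs at a fixed time is Poisson with a random parameter. Jansen, Mandjes, De Turck and Wittevrongel showed that, under a linear scaling of the arrival rates, a large deviations principle for the normalized parameter implies a full large deviations principle for the normalized number of jobs. Their theorem requires neither exponential tightness nor a good rate function. This paper gives a short, self-contained proof under the same assumptions. The upper bound uses only the two points of a closed set that are adjacent to the parameter, and the lower bound uses a single Poisson probability.
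\end{abstract}

\section{Introduction}
\label{sec:intro}
Jobs in an infinite-server queue do not interact, so Poisson input produces a Poisson number of jobs in the system. If the rates depend on a random environment, this remains true conditionally on the environment. An unusual number of jobs then has two possible causes: the environment may produce an unusual Poisson parameter, or the count may fall far from that parameter. On the exponential scale one expects the two costs to add, and the cheapest combination to prevail.

\emph{Model.} The environment is a c\`{a}dl\`{a}g process $J$ in a metric space. Through continuous functions $\lambda$, $\kappa$ and $\mu$, its current state sets the arrival rate, the parameter of the exponential service requirement of an arriving job, and the speed of the servers. The system starts empty. At time $t$ the number of jobs is Poisson with a random parameter $\phi_t(J)$.

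\emph{Main result.} Replace $\lambda$ by $n\lambda$ and $J$ by a process $J_n$, and suppose that $\phi_t(J_n)$ satisfies a large deviations principle (LDP) with rate function $\psi$. Then the number of jobs at time $t$, divided by $n$, satisfies a full LDP with rate function
\[
I(a)=\inf_{\gamma\ge 0}\,[\ell(\gamma;a)+\psi(\gamma)],
\]
where $\ell(\gamma;\cdot)$ is the Poisson rate function with mean $\gamma$. The level sets of $\psi$ need not be compact. This theorem is due to Jansen, Mandjes, De Turck and Wittevrongel \cite[Th.~3.4]{JMDW}; what is offered here is a simpler proof. Numbering and comparisons refer to the arXiv version of \cite{JMDW}.

\emph{Literature.} The Markov-modulated infinite-server queue goes back at least to \cite{OP}. A mixed Poisson representation for semi-Markov environments appears in \cite{DAuria}, and tail asymptotics for Markov environments were found in \cite{BM,BDKM}.

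The theorem also belongs to the theory of large deviations for mixtures. The basic result of Dinwoodie and Zabell \cite{DZab} concerns a fixed mixing measure on a compact space. Chaganty \cite{Chaganty} lets the mixing measure vary but assumes a good rate function, and Biggins \cite{Biggins} assumes exponential tightness. The later LDP for Cox processes of Dean, Ganesh and Crane \cite{DGC} builds on \cite{Chaganty} and also assumes a good rate function. Under such assumptions one can discard large parameters at negligible cost, which is impossible in general (Example~\ref{ex:lacunary}).

The closest work is therefore \cite{JMDW} itself. Its upper bound combines a Chernoff bound, a continuity result for $\gamma\mapsto\inf_{a\in F}\ell(\gamma;a)$ with $F$ closed (Proposition~C.4), and a version of Varadhan's Lemma from \cite{JMDWvar}. Its lower bound rests on a version of Cram\'{e}r's Theorem that is uniform over an interval of parameters (Propositions~C.1--C.3). Lower semi-continuity of $I$ is Proposition~C.5. The proofs of Propositions~C.4 and~C.5 are omitted there.

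\emph{Contributions.} As in \cite{JMDW}, we condition on the parameter and integrate a Chernoff bound. Two changes remove the supporting machinery.

First, we never take the infimum of $\ell(\gamma;\cdot)$ over $F$. We work with the two points of $F$ adjacent to $\gamma$, which do not move as long as $\gamma$ stays in a gap of $F$. The only regularity needed to integrate the Chernoff bound is then immediate, and the integral is bounded by a finite sum. Second, for the lower bound we keep only the event that there are exactly $\lfloor na\rfloor$ jobs. Its conditional probability is explicit, so uniformity in the parameter costs nothing. No theorem of large deviations theory is invoked: the tools are Markov's inequality, Stirling's formula and the Bolzano--Weierstrass Theorem.

The individual devices are classical. Adjacent points occur in the proof of Cram\'{e}r's Theorem on the line \cite[Sec.~2.2.1]{DZ}, which is the source of the Chernoff bound in \cite{JMDW}. Splitting an integral according to the size of the integrand is a standard way to prove Varadhan's Lemma \cite[Th.~III.13]{dH}. Estimating one atom by Stirling's formula is familiar from the method of types \cite[Sec.~2.1]{DZ}. Writing $n$-th roots instead of logarithms, which spares us the case distinctions caused by infinite rates, follows \cite{Puhalskii}.

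\emph{Organization.} Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ldp} proves the LDP. Section~\ref{sec:example} contains an example without exponential tightness, and Section~\ref{sec:discussion} concludes. For completeness, the appendices derive two standard facts: the mixed Poisson law (Section~\ref{sec:transient}) and the Poisson tail bounds (Section~\ref{sec:poisson}).

\section{Model and problem description}
\label{sec:model}
Let $J$ be a c\`{a}dl\`{a}g process with values in a metric space $\mathcal{E}$, and let $\lambda,\kappa,\mu\colon\mathcal{E}\to[0,\infty)$ be continuous. The queue $(J,\lambda,\kappa,\mu)$ is empty at time $0$. Given $J$, the arrival times $\tau_1,\tau_2,\dotsc$ form a Poisson process with intensity $\lambda(J(s))$. Job $k$ requires an amount $Z_k/\kappa(J(\tau_k))$ of service, read as $\infty$ if the denominator vanishes. The $Z_k$ are i.i.d.\ standard exponential variables, independent of $J$ and of the arrivals. At time $r$ every job present is served at speed $\mu(J(r))$, and a job departs once its requirement is met.

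Fix $t\ge0$. By Lemma~\ref{lem:mixed}, the number of jobs $M(t)$ is, given $J$, Poisson with parameter
\[
\phi_t(J)=\int_0^t\lambda(J(s))\,e^{-\kappa(J(s))\int_s^t\mu(J(r))\,\dd r}\,\dd s .
\]
Now let $J_1,J_2,\dotsc$ be c\`{a}dl\`{a}g background processes. Write $M_n(t)$ for the number of jobs in the queue $(J_n,n\lambda,\kappa,\mu)$ and $\nu_n$ for the law of $\phi_t(J_n)$. Then
\begin{equation}
\label{eq:mix}
\PP(M_n(t)=k)=\int_{[0,\infty)}e^{-ny}\frac{(ny)^k}{k!}\,\nu_n(\dd y),\qquad k=0,1,\dotsc
\end{equation}

A rate function is a lower semi-continuous map from $\RR$ to $[0,\infty]$. We assume that $\{\nu_n\}$ satisfies an LDP with rate function $\psi$, that is,
\begin{equation}
\label{eq:hyp}
\limsup_{n\to\infty}\nu_n(F)^{1/n}\le\sup_{F}e^{-\psi},
\qquad
\liminf_{n\to\infty}\nu_n(G)^{1/n}\ge\sup_{G}e^{-\psi}
\end{equation}
for all closed $F\subset\RR$ and all open $G\subset\RR$. Taking logarithms gives the usual form of the definition.

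We write $B(\gamma,\epsilon)=(\gamma-\epsilon,\gamma+\epsilon)$ and use the conventions $e^{-\infty}=0$ and $0^0=1$. The supremum of a nonnegative function over the empty set is $0$.

\section{A large deviations principle}
\label{sec:ldp}
The rate function is expressed in \cite{JMDW} through the following notion.

\begin{definition}
A number $\gamma\ge0$ is an \emph{attainable parameter} if, for each $\epsilon>0$, we have $\nu_n(B(\gamma,\epsilon))>0$ for all sufficiently large $n$. These numbers form the set $\mathcal{R}(t)$.
\end{definition}

For $\gamma\ge0$ and $a\in\RR$, put
\begin{align}
\ell(\gamma;a)&=\sup_{\theta\in\RR}\,[\theta a-\gamma(e^\theta-1)], \label{eq:ell}\\
I(a)&=\inf_{\gamma\in\mathcal{R}(t)}[\ell(\gamma;a)+\psi(\gamma)]. \label{eq:I}
\end{align}
Evaluating the supremum in \eqref{eq:ell} gives
\[
w(\gamma,a):=e^{-\ell(\gamma;a)}=
\begin{cases}
e^{a-\gamma}\,\gamma^a\,a^{-a} & a\ge0;\\
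0 & a<0.
\end{cases}
\]
We also set $w(\gamma,\pm\infty)=0$. Note that $0\le w\le1$, that $w(\gamma,\gamma)=1$, and that $w(\cdot,a)$ is continuous on $[0,\infty)$ for each fixed $a$.

\begin{lemma}
\label{lem:rate}
Under \eqref{eq:hyp}, the infimum in \eqref{eq:I} may be taken over all $\gamma\ge0$, so that
\begin{equation}
\label{eq:expI}
e^{-I(a)}=\sup_{\gamma\ge0}w(\gamma,a)\,e^{-\psi(\gamma)}.
\end{equation}
Moreover, $I$ is a rate function.
\end{lemma}

\begin{proof}
By the lower bound in \eqref{eq:hyp}, every $\gamma\ge0$ with $\psi(\gamma)<\infty$ is attainable. This proves the first claim.

Let $a_k\to a$ with $I(a_k)\le c<\infty$, and pick $\gamma_k\ge0$ such that $\ell(\gamma_k;a_k)+\psi(\gamma_k)\le c+1/k$. Taking $\theta=-1$ in \eqref{eq:ell} gives $(1-e^{-1})\gamma_k\le a_k+c+1$, so a subsequence of $\{\gamma_k\}$ converges to some $\gamma\ge0$. As a supremum of continuous functions, $\ell$ is jointly lower semi-continuous. Hence $I(a)\le\ell(\gamma;a)+\psi(\gamma)\le c$.
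\end{proof}

\begin{theorem}[{\cite[Th.~3.4]{JMDW}}]
\label{thm:LDP}
Consider the queues $(J_n,n\lambda,\kappa,\mu)$ of Section~\ref{sec:model} at a fixed time $t\ge0$. If $\{\nu_n\}$ satisfies an LDP with a rate function $\psi$, good or not, then $\frac1nM_n(t)$ satisfies an LDP with the rate function $I$ in \eqref{eq:I}:
\begin{align}
\limsup_{n\to\infty}\frac1n\log\PP\bigl(\tfrac1nM_n(t)\in F\bigr)&\le-\inf_{a\in F}I(a)
&&\text{for closed }F\subset\RR, \label{eq:upper}\\
\liminf_{n\to\infty}\frac1n\log\PP\bigl(\tfrac1nM_n(t)\in G\bigr)&\ge-\inf_{a\in G}I(a)
&&\text{for open }G\subset\RR. \label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
Write $X_n=\frac1nM_n(t)$.

\emph{Upper bound.} Let $F$ be closed and put $S=\sup_F e^{-I}$. For $\gamma\ge0$ define
\[
\gamma_-=\sup\{a\in F: a\le\gamma\},\qquad
\gamma_+=\inf\{a\in F: a\ge\gamma\},
\]
where $\gamma_\pm=\pm\infty$ if the corresponding set is empty, and let
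\[
h(\gamma)=\max\{w(\gamma,\gamma_-),\,w(\gamma,\gamma_+)\}\in[0,1].
\]
Each of $\gamma_-$ and $\gamma_+$ lies in $F$ or is infinite, so $he^{-\psi}\le S$ by \eqref{eq:expI}.

Fix $m\in\mathbb{N}$. The sets $C_j=\{\gamma\ge0: h(\gamma)\ge j/m\}$, $j=0,\dotsc,m$, are closed. Indeed, $h=1$ on $F\cap[0,\infty)$, while off $F$ the points $\gamma_\pm$ are locally constant, so that $h$ is continuous there.

A point of $F$ is either at most $\gamma_-$ or at least $\gamma_+$. By the Poisson tail bounds of Lemma~\ref{lem:tails}, the probability of $\{X_n\in F\}$ given $\phi_t(J_n)=\gamma$ is therefore at most $2h(\gamma)^n$. For $j=\lfloor mh(\gamma)\rfloor$ we have $\gamma\in C_j$ and $h(\gamma)\le(j+1)/m$. Thus
\[
\PP(X_n\in F)\le2\int_{[0,\infty)} h^n\,\dd\nu_n\le2\sum_{j=0}^m\Bigl(\frac{j+1}{m}\Bigr)^n\nu_n(C_j).
\]
Bound the sum by $m+1$ times its largest term, take $n$-th roots, and apply \eqref{eq:hyp} to each $C_j$. This gives
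\[
\limsup_{n\to\infty}\PP(X_n\in F)^{1/n}
\le\max_{0\le j\le m}\,\sup_{C_j}\frac{j+1}{m}\,e^{-\psi}
\le\sup_{[0,\infty)}\Bigl(h+\frac1m\Bigr)e^{-\psi}
\le S+\frac1m .
\]
Letting $m\to\infty$ proves \eqref{eq:upper}.

\emph{Lower bound.} Let $G$ be open. Since $I=\infty$ on $(-\infty,0)$, it suffices to consider $a\in G$ with $a\ge0$. Put $k_n=\lfloor na\rfloor$, so that $k_n/n\in G$ for large $n$. Take $\gamma\ge0$ and $\epsilon>0$, and put $b=\max\{\gamma-\epsilon,0\}$. Restricting the integral in \eqref{eq:mix} to $B(\gamma,\epsilon)$ gives
\[
\PP(M_n(t)=k_n)\ge\frac{n^{k_n}}{k_n!}\,b^{k_n}\,e^{-n(\gamma+\epsilon)}\,\nu_n(B(\gamma,\epsilon)).
\]
We have $b^{k_n/n}\to b^a$ and, by Stirling's formula, $(n^{k_n}/k_n!)^{1/n}\to e^aa^{-a}$. (If $a=0$, both sequences are identically $1$.) Hence, by \eqref{eq:hyp},
\[
\liminf_{n\to\infty}\PP(X_n\in G)^{1/n}\ge e^{a-\gamma-\epsilon}\,b^a\,a^{-a}\,e^{-\psi(\gamma)}.
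\]
As $\epsilon\downarrow0$, the right-hand side tends to $w(\gamma,a)e^{-\psi(\gamma)}$. Taking the supremum over $\gamma$ and $a$ and using \eqref{eq:expI} proves \eqref{eq:lower}.
\end{proof}

Observe where the finite sum in the upper bound comes from. It is obtained by dividing up the range of $h$, which is always contained in $[0,1]$. The sets $C_j$ may be unbounded, and this is harmless because \eqref{eq:hyp} holds for all closed sets.

\section{Example: an unscaled background process}
\label{sec:example}
The following example shows that the usual reduction to compact sets cannot give Theorem~\ref{thm:LDP}, even if the environment is constant in time.

\begin{example}
\label{ex:lacunary}
Take $t>0$, $\mathcal{E}=[0,\infty)$, $\kappa=\mu=1$ and $\lambda(x)=x/(1-e^{-t})$. Let $J_n(s)=\xi$ for all $n$ and $s$, where $\PP(\xi=4^j)=2^{-j}$ for $j\ge1$. Then $\phi_t(J_n)=\xi$, and \eqref{eq:hyp} holds with $\psi=0$ on $\{4^j:j\ge1\}$ and $\psi=\infty$ elsewhere. Hence $I(a)=\inf_{j\ge1}\ell(4^j;a)$, which vanishes on an unbounded set.

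Let $F=\{2\cdot4^j:j\ge1\}$. For $a>0$, the function $\ell(\cdot\,;a)$ decreases on $(0,a]$ and increases on $[a,\infty)$, so
\[
I(2\cdot4^j)=4^j\min\{2\log2-1,\;2-2\log2\}=4^j(2\log2-1).
\]
By Theorem~\ref{thm:LDP}, the probability of $\{\frac1nM_n(t)\in F\}$ decays exponentially, with rate at least $4(2\log2-1)$. On the other hand, $\frac1nM_n(t)$ converges in distribution to $\xi$. So for every $K$ the probability of $\{\frac1nM_n(t)>K\}$ stays bounded away from $0$, and discarding this event would lose all decay.
\end{example}

\section{Discussion and concluding remarks}
\label{sec:discussion}
The queue enters Section~\ref{sec:ldp} only through \eqref{eq:mix}. The proof thus applies to any sequence of mixed Poisson variables whose normalized parameters satisfy an LDP on $[0,\infty)$.

The argument does rely on the order of the real line, since a closed set in higher dimensions has no pair of adjacent points. It therefore concerns one queue at one time, as does the theorem of \cite{JMDW}. For process-level results with good rate functions, see \cite{DGC}.

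\appendix
\section{Transient number of jobs in the system}
\label{sec:transient}
We use the following basic property of a Poisson process with finite mean measure \cite[Sec.~2.4]{Kingman}: given the number of points, the points are distributed as an i.i.d.\ sample from the normalized mean measure.

\begin{lemma}
\label{lem:mixed}
Given $J$, the variable $M(t)$ is Poisson with parameter $\phi_t(J)<\infty$.
\end{lemma}

\begin{proof}
Condition on $J$. The functions $\lambda(J)$, $\kappa(J)$ and $\mu(J)$ are c\`{a}dl\`{a}g, hence bounded on $[0,t]$. The number of arrivals in $[0,t]$ is Poisson with mean $\Lambda=\int_0^t\lambda(J(s))\,\dd s<\infty$, and we may assume that $\Lambda>0$. Given this number, the unordered arrival times are i.i.d.\ with density $\lambda(J(s))/\Lambda$. A job arriving at time $s$ is present at time $t$ when its exponential variable exceeds $\kappa(J(s))\int_s^t\mu(J(r))\,\dd r$. The jobs are thus present independently, each with probability $p=\phi_t(J)/\Lambda$. For $z\in[0,1]$ it follows that
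\[
\EE\bigl[z^{M(t)}\bigm| J\bigr]=\sum_{k=0}^\infty e^{-\Lambda}\frac{\Lambda^k}{k!}(1-p+pz)^k=e^{(z-1)\phi_t(J)}.\qedhere
\]
\end{proof}

\section{Tails of Poisson random variables}
\label{sec:poisson}
This is the Chernoff bound, with the boundary cases included.

\begin{lemma}
\label{lem:tails}
Let $N$ be Poisson with parameter $n\gamma$, where $\gamma\ge0$, and let $a\in[-\infty,\infty]$. Then
\[
\PP(N\ge na)\le w(\gamma,a)^n\ \text{ if }a\ge\gamma,
\qquad
\PP(N\le na)\le w(\gamma,a)^n\ \text{ if }a\le\gamma.
\]
\end{lemma}

\begin{proof}
Suppose that $a,\gamma\in(0,\infty)$ and put $z=a/\gamma$. In either case the event implies $z^{N-na}\ge1$, so its probability is at most $\EE z^{N-na}=e^{n\gamma(z-1)}z^{-na}=w(\gamma,a)^n$. If $a=0$, the probability equals $e^{-n\gamma}=w(\gamma,0)^n$. In the remaining cases ($a<0$, $a=\infty$, or $\gamma=0<a$) it is $0$.
\end{proof}

\end{document}
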